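# The Shape of Vendi Curves: Log–Log Concavity and the Diversity Gap Inherited from Finite Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity of a dataset or generative model is often reported as a curve of Vendi score against sample size. Farnia, Jalali and Ospanov proved that the expected log-Vendi score increases along this curve, and proposed that generative models inherit the resulting bias from their training sets. We ask which increasing curves can occur. We prove that, for every normalized kernel and every distribution, the expected log-Vendi score is concave in the *logarithm* of the sample size. Conversely, every such concave curve that starts at zero and has slopes in $[0,1]$ is realized within a factor of 4 in Vendi score. The underlying inequality holds for arbitrary positive semidefinite matrices, and already for scalars it strengthens a sharp entropy inequality of Bristiel and Caputo. We also show that the Vendi score itself, without the logarithm, is monotone in expectation, whereas the RKE score is not. Finally, we bound the gap inherited from $N$ training samples at evaluation size $n$, above and below, in terms of $n/N$ and the log–log slope. This gap never exceeds $(n/N)\log 2$, which is about a tenth of the smallest gap in their ImageNet model comparison.

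## 1 Introduction

The Vendi score (Friedman and Dieng, 2023) is the exponential of the von Neumann entropy of a normalized kernel matrix. Its value depends strongly on the number of samples. Farnia, Jalali and Ospanov (2026) plotted this dependence for standard image datasets. The curves were still rising at 20,000 samples, where exact computation becomes impractical, and the curves of pretrained generators lay below those of the data. They proved that the expected logarithm of the score is nondecreasing in the sample size. They then suggested that a generator fitted to a finite training set inherits that set's shortfall in diversity.

Monotonicity leaves the shape of these curves open. A dataset with structure at several scales might, for example, have a curve that flattens once the coarse modes are found and steepens again when finer ones appear. In that case the computable part of the curve would say little about the rest.

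We show that this cannot happen. **On log–log axes, every Vendi curve is concave** (Theorem 1). Each doubling of the sample size multiplies the geometric-mean score by no more than the previous doubling did. The statement is exact at all sample sizes and needs no assumption on dimension or spectral decay. Up to a universal factor, it describes all possible curves (Theorem 2).

We then draw conclusions about diversity bias. A deterministic leave-one-out inequality shows that the Vendi score itself is biased downward (Theorem 3). The log–log slope controls how much diversity a generator loses by fitting its training set exactly (Theorem 4). At the sample sizes used in practice, this loss is too small to account for the reported gaps.

## 2 Related Works

**Finite-sample behavior of kernel-entropy scores.** Bach (2022) and Ospanov and Farnia (2025) study the convergence of kernel entropies to their population values. Farnia et al. (2026) prove monotonicity and concentration of log-Vendi, and Wu and Farnia (2026) examine the diversity question for language models. Pasarkar and Dieng (2026) use leave-one-out changes in the Vendi score to detect anomalies. For the kernel $\mathbf 1\{x=x'\}$, Vendi curves reduce to the entropy rarefaction curves of ecology (Chao et al., 2014), whose bias was studied by Miller (1955) and Paninski (2003).

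**Submodularity.** The entropy of an *unnormalized* kernel submatrix is a submodular set function (Audenaert et al., 2010; Friedland and Gaubert, 2013). Bilmes et al. (2026) apply this to Vendi-based data selection. For the expected log-Vendi score $h(n)$, it gives convexity of $n(\log n-h(n))$. That property does not imply even ordinary concavity of $h$, as the increasing sequence $\log n-1+1/n$ shows at $n=2$.

**Entropy inequalities over subsets.** The closest result is Theorem 1.1 of Bristiel and Caputo (2021). For a nonnegative function on $N$ points, its average entropy over $n$-point subsets is at least $\log n/\log N$ times its total entropy. This compares chords that start at $n=1$. Our Theorem 1 compares all consecutive slopes, and allows noncommuting matrices in place of numbers.

**Scalar representations of matrix pairs.** Our proofs represent the entropy on the span of two matrices by a measure on an interval. This is a form of Frenkel's (2023) integral formula; see also Hirche and Tomamichel (2024) and Heinävaara (2023). We include a proof of the version we need, without claiming it as new.

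## 3 Preliminaries

### 3.1 Kernel-entropy scores

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a measurable kernel with $k(x,x)=1$, and put $\rho(x)=\phi(x)\phi(x)^\top$. For a positive semidefinite (PSD) matrix $A$, let $H(A)=-\operatorname{Tr}A\log A$, with natural logarithms. If $x_1,\dots,x_n$ have kernel matrix $K$, then

$$\mathrm{Vendi}(x_{1:n})=\exp H(K/n)=\exp H\Big(\frac1n\sum_{i=1}^n\rho(x_i)\Big).$$

The RKE score (Jalali et al., 2023) is $\|K/n\|_F^{-2}$. The population scores $\mathrm{Vendi}(P)$ and $\mathrm{RKE}(P)$ use $C=\mathbb E_P\,\rho(X)$ in place of $K/n$. Whenever they appear, the feature space is assumed separable.

### 3.2 Vendi curves and their slopes

Let $X_1,X_2,\dots$ be a finite or infinite exchangeable sequence. This covers both i.i.d. sampling and sampling without replacement from a fixed dataset. Define

$$h(n)=\mathbb E\log\mathrm{Vendi}(X_{1:n}),\qquad V(n)=e^{h(n)}.$$

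We call $V$ the *Vendi curve*. It satisfies $V(1)=1$, and its log–log slopes are

$$\theta_n=\frac{h(n+1)-h(n)}{\ell_n},\qquad \ell_n=\log\frac{n+1}{n}.\tag{1}$$

## 4 Log–Log Concavity of Vendi Curves

### 4.1 The concavity theorem

**Theorem 1 (Log–log concavity).** *Let $A_1,\dots,A_N$ be PSD matrices with average trace $t$, and define*

$$\Phi(n)=\binom Nn^{-1}\sum_{|I|=n}H\Big(\frac1n\sum_{i\in I}A_i\Big).$$

*The slopes $(\Phi(n+1)-\Phi(n))/\ell_n$, for $1\le n<N$, lie in $[0,t]$ and are nonincreasing. Consequently, every Vendi curve satisfies*

$$1\ge\theta_1\ge\theta_2\ge\cdots\ge0 .$$

*Proof.* See Appendix A.2. ∎

For i.i.d. samples, $\theta_n\ge0$ is Proposition 1 of Farnia et al. (2026). The new content is $\theta_{n-1}\ge\theta_n$. Orthogonal samples give $h(n)=\log n$ and hence equality at every $n$. So $\log n$ cannot be replaced by a strictly concave increasing function of $\log n$.

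**Corollary 1.**

*(i) Extrapolation. For $m<n<L$,*

$$V(L)\le V(n)\,(L/n)^{\theta},\qquad\text{where }\theta=\frac{\log(V(n)/V(m))}{\log(n/m)}.$$

*(ii) Diminishing returns. The sequence $V(n)$ is concave in $n$.*

*(iii) Holevo information. In Theorem 1, put $\chi_n=\Phi(n)-\Phi(1)$. Then $\chi_N\le\frac{\log N}{\log n}\chi_n$ for $2\le n\le N$.*

*Proof.* Parts (i) and (iii) compare chords of a concave function. For (ii), interpolate $V$ by $V(n)(x/n)^{\theta_n}$ on $[n,n+1]$. Each piece is concave, and the derivative can only jump downward at an integer. ∎

By (i), a power law through two points of the curve bounds the curve at all larger sizes. For $1\times1$ matrices, (iii) is the Bristiel–Caputo inequality. For density matrices and $n=2$, it bounds the Holevo information of $N$ equiprobable states by $\log_2N$ times their average pairwise quantum Jensen–Shannon divergence. Orthogonal states give equality.

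### 4.2 A converse: which curves occur

**Theorem 2 (Realization within a factor of 4).** *Let $\gamma:\mathbb N\to\mathbb R$ satisfy $\gamma(1)=0$. Suppose its slopes, defined as in (1), lie in $[0,1]$ and are nonincreasing. For the kernel $\mathbf 1\{x=x'\}$ on $\mathbb R$, there is a distribution whose i.i.d. Vendi curve satisfies*

$$\tfrac14e^{\gamma(n)}\le V(n)\le3e^{\gamma(n)}\qquad\text{for all }n.$$

*Proof.* See Appendix A.3. ∎

Theorems 1 and 2 characterize i.i.d. Vendi curves up to a universal factor. In particular, the curve of any kernel and embedding agrees within a factor of 4, at all sample sizes simultaneously, with a classical rarefaction curve.

## 5 Consequences for Diversity Bias

### 5.1 From log-Vendi to Vendi

Experiments usually average the Vendi score rather than its logarithm. The Jensen argument for monotonicity does not cover this average, because $e^H$ is not concave. For instance, the equal mixture of a point mass and a uniform distribution on 16 other points has $e^H=8<(1+16)/2$. Monotonicity nevertheless holds.

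**Theorem 3 (Leave-one-out inequality).** *For any $N\ge2$ points,*

$$\frac1N\sum_{i=1}^N\mathrm{Vendi}\big((x_j)_{j\ne i}\big)\le\mathrm{Vendi}(x_{1:N}).$$

*Hence $\mathbb E\,\mathrm{Vendi}(X_{1:n})$ is nondecreasing in $n$ for exchangeable samples. For i.i.d. samples from $P$, it is at most $\mathrm{Vendi}(P)$.*

*Proof.* See Appendix A.4. ∎

**Remark 1 (RKE can be biased upward).** Let $P$ put masses $p$ and $1-p$ on two orthogonal points, and set $v=p(1-p)$. Three samples have RKE score $9/5$ with probability $3v$, and score 1 otherwise. For $0<v<1/12$,

$$\mathbb E\,\mathrm{RKE}(X_{1:3})=1+\tfrac{12}5v>\frac1{1-2v}=\mathrm{RKE}(P).$$

The expected score tends to $\mathrm{RKE}(P)$ by bounded convergence, so it is not monotone.

### 5.2 The gap inherited from a finite training set

Let $X_1,\dots,X_N$ be an i.i.d. training set from $P$, and let $h$ and $\theta_n$ refer to i.i.d. sampling from $P$. To isolate the inherited bias, consider a generator with zero divergence from the empirical distribution. It outputs $X_{J_1},X_{J_2},\dots$ for independent uniform indices $J_i\in[N]$. Against fresh data at the same evaluation size $n$, its gap is

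$$\Gamma(n,N)=h(n)-\mathbb E\log\mathrm{Vendi}(X_{J_1},\dots,X_{J_n}).$$

**Theorem 4 (Inherited diversity gap).**

*(i) For all $n$ and $N$,*

$$0\le\Gamma(n,N)\le\mathbb E\log\big(1+\mathrm{Bin}(n-1,\tfrac1N)\big)\le\frac{n-1}N\log2 .$$

*The middle inequality is an equality if independent samples are almost surely orthogonal.*

*(ii) For $2\le n\le N/2$,*

$$\frac5{12}\,\theta_{n-1}\,\frac{n-1}N\;\le\;\Gamma(n,N)\;\le\;\Big(\theta_{\lfloor n/2\rfloor}+\frac6n\Big)\frac{n-1}N .$$

*Proof.* See Appendix A.5. ∎

The training set's own bias, $\log\mathrm{Vendi}(P)-h(N)$, can be arbitrarily large. Part (i) shows that an evaluation with $n\ll N$ samples sees almost none of it. Part (ii) bounds the visible portion using only the curve up to size $n$.

## 6 Comparison with Reported Numerical Results

Farnia et al. (2026, Tables 2–4) report Vendi scores for datasets and pretrained generators, with $n\le20{,}000$. For each dataset we take the generator with the highest score. We compare its gap with Theorem 4(i) at $n=20{,}000$ and the standard training-set size.

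| Dataset | $N$ | Data score | Best generator | Log gap | Bound on $\Gamma$ |
|---|---|---|---|---|---|
| ImageNet | $1.28\times10^6$ | 2533.93 | 2279.73 | 0.106 | 0.011 |
| FFHQ | $7\times10^4$ | 512.84 | 343.63 | 0.400 | 0.199 |
| LSUN Bedroom | $3\times10^6$ | 274.90 | 239.00 | 0.140 | 0.005 |

This comparison treats the reported scores as values of $V(n)$, and the training and reference data as i.i.d. from one distribution. Under those assumptions, inherited bias accounts for at most 11%, 50% and 4% of the three gaps. The remainder comes from generators departing from their empirical training distribution. Training-set size may still affect that departure, as the retraining experiments in the same paper suggest.

## 7 Conclusion

Vendi curves are concave on log–log axes, and together with the elementary slope bounds this characterizes them up to a constant factor. Their slopes bound both further growth and the diversity lost by exactly fitting a finite training set. Our concavity results concern the geometric mean of the score. For the arithmetic mean we proved monotonicity, and we leave its concavity open.

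## Appendix A Proofs

Write $f(X)=\operatorname{Tr}X\log X$ and $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$. We use three standard facts:

- $f$ is convex on PSD matrices.
- The logarithm is operator monotone, and $\log X=\int_0^\infty[(1+u)^{-1}-(X+u)^{-1}]\,du$.
- $D$ is homogeneous of degree one and jointly convex on positive definite pairs (Lindblad, 1974).

Finitely many feature vectors span a finite-dimensional space, so these facts apply to any kernel.

### A.1 A scalar representation for two matrices

**Lemma 1.** *Let $T\succ0$ and $0\preceq B\preceq T$. There is a positive measure $\nu_B$ on $[0,1]$, with mass $\operatorname{Tr}T$ and first moment $\operatorname{Tr}B$, such that whenever $\alpha\ge0$ and $\alpha+\beta\ge0$,*

$$f(\alpha T+\beta B)=\operatorname{Tr}[(\alpha T+\beta B)\log T]+\int(\alpha+\beta r)\log(\alpha+\beta r)\,d\nu_B(r).\tag{2}$$

*Proof.* The function $\psi(y)=\operatorname{Tr}(B-yT)_+$ is convex. It equals $\operatorname{Tr}B-y\operatorname{Tr}T$ for $y\le0$ and vanishes for $y\ge1$. Thus $\nu_B=\psi''$ has the stated support and moments, and $\psi(y)=\int(r-y)_+\,d\nu_B(r)$.

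Let $R_u=(T+u)^{-1}$ and $y>0$. By Sylvester's law of inertia, the number of eigenvalues of $R_u^{1/2}BR_u^{1/2}$ above $y$ equals the number of eigenvalues of $B-yT$ above $yu$. Its integral over $u>0$ is therefore $\psi(y)/y$. For $m\ge2$, this gives

$$\int_0^\infty\operatorname{Tr}(BR_u)^m\,du=\int_0^1my^{m-2}\psi(y)\,dy=\frac1{m-1}\int r^m\,d\nu_B .$$

The $m$-th derivative of $f(T+\beta B)$ at $\beta=0$ is $(-1)^m(m-1)!$ times the left side. So for $\alpha=1$, the two sides of (2) have equal derivatives of every order $m\ge2$ at $\beta=0$. Their values and first derivatives also agree. Both sides are real analytic on $\beta>-1$, so they coincide there.

The identity $f(\alpha X)=\alpha f(X)+\alpha\log\alpha\operatorname{Tr}X$ extends this to $\alpha>0$, and continuity gives the boundary cases. ∎

### A.2 Proof of Theorem 1

We first prove a scalar inequality.

**Lemma 2.** *For $n\ge2$, let $r_0=1/(n+1)$, $c=\ell_{n-1}/\ell_n-1$, and*

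$$G(r)=-c\log(1-r)-\log\Big(1+\frac r{n-1}\Big).$$

*There is $\lambda\ge0$ such that $G(r)\ge\lambda r(r-r_0)$ for all $r\in[0,1)$.*

*Proof.* Since $c\,\ell_n=\log\frac{n^2}{n^2-1}$, we have $G(0)=G(r_0)=0$. The same identity, with $\ell_n\le1/n$, gives $c\ge1/n$. As $G$ is convex, $\lambda:=G'(r_0)/r_0\ge0$. Newton interpolation at the nodes $0,r_0,r_0$ gives

$$G(r)=\lambda r(r-r_0)+r(r-r_0)^2\,G[0,r_0,r_0,r].\tag{3}$$

It remains to show that the divided difference is nonnegative. For $n\ge3$, this follows from

$$G'''(r)=\frac{2c}{(1-r)^3}-\frac2{(n-1+r)^3}\ge\frac2n-\frac2{(n-1)^3}>0 .$$

For $n=2$, we have $G^{(4)}>0$, so the divided difference is smallest at $r=0$. Differentiating (3) there yields

$$r_0^2\,G[0,r_0,r_0,0]=G'(0)+G'(r_0)=\tfrac52c-\tfrac74 .$$

Finally, $c=\log(4/3)/\log(3/2)>7/10$, because $2^{27}>3^{17}$. ∎

We now prove the theorem. By continuity, assume every $A_i\succ0$. Put the matrices in uniformly random order and let $S_m=A_1+\dots+A_m$. Define

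$$g(m)=\frac1m\mathbb E f(S_m)=\mathbb E\operatorname{Tr}A_1\log S_m,\qquad\delta_m=g(m+1)-g(m).$$

Then $\Phi(m)=t\log m-g(m)$, so the $m$-th slope is $t-\delta_m/\ell_m$. Operator monotonicity gives $\delta_m\ge0$. Concavity of $H$ gives $\Phi(m+1)\ge\Phi(m)$, since a mean of $m+1$ matrices is the average of its leave-one-out means. The slopes therefore lie in $[0,t]$.

With $c$ as in Lemma 2, it remains to prove

$$\delta_{n-1}\le(1+c)\,\delta_n\qquad(2\le n<N).\tag{4}$$

By conditioning on the set of the first $n+1$ indices, we may assume $N=n+1$. Then $T=S_N$ is deterministic. Let $B=A_N$ be the last matrix in the random order, and put $S=T-B=S_n$. Let $\nu=\mathbb E\,\nu_B$ be the average of the measures from Lemma 1.

Applying $\partial_\alpha-\partial_\beta$ to (2) at $\alpha=1$ gives

$$\Lambda(\beta):=\mathbb E\operatorname{Tr}S\big[\log(T+\beta B)-\log T\big]=\int(1-r)\log(1+\beta r)\,d\nu .$$

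This holds for $\beta>-1$, and for $\beta=-1$ by continuity.

**Step 1: reduction to an integral.** Exchangeability gives $m\delta_m=-\mathbb E D(S_m\|S_{m+1})$. In particular, $n\delta_n=-\mathbb ED(S\|T)=-\Lambda(-1)$.

The pairs $(S_{n-1},A_n)$ and $(S_{n-1},B)$ have the same law, and $\mathbb E[S_{n-1}\mid B]=\frac{n-1}nS$. Joint convexity and homogeneity imply

$$\mathbb ED(S_{n-1}\|S_n)=\mathbb E D(S_{n-1}\|S_{n-1}+B)\ge\frac{n-1}n\,\mathbb E D\Big(S\,\Big\|\,T+\frac B{n-1}\Big).$$

Hence $n\delta_{n-1}\le n\delta_n+\Lambda(\frac1{n-1})$, and so

$$n\big[(1+c)\delta_n-\delta_{n-1}\big]\ge-c\Lambda(-1)-\Lambda\Big(\frac1{n-1}\Big)=\int(1-r)G(r)\,d\nu .\tag{5}$$

The integrand is taken to be zero at $r=1$. It is negative on $(0,r_0)$, so we need more information about $\nu$.

**Step 2: a moment constraint from exchangeability.** Let $\tau$ be the negative of the third derivative of $f$ at $T$. This is a symmetric trilinear form. For Hermitian $X$, the integral formula for the logarithm gives

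$$\tau(X,X,B)=2\int_0^\infty\operatorname{Tr}\big(B\,R_uXR_uXR_u\big)\,du\ge0 .$$

So $X\mapsto\tau(X,X,B)$ is a convex quadratic form. Differentiating (2) three times at $(\alpha,\beta)=(1,0)$ gives

$$\mathbb E\,\tau(B,B,S)=\int r^2(1-r)\,d\nu,\qquad\mathbb E\,\tau(S,S,B)=\int r(1-r)^2\,d\nu .$$

Now exchange $A_1$ and $B$, and apply Jensen's inequality with $\mathbb E[A_1\mid B]=S/n$:

$$\mathbb E\,\tau(B,B,S)=n\,\mathbb E\,\tau(B,B,A_1)=n\,\mathbb E\,\tau(A_1,A_1,B)\ge\frac1n\,\mathbb E\,\tau(S,S,B).$$

Since $nr-(1-r)=(n+1)(r-r_0)$, this says

$$\int r(1-r)(r-r_0)\,d\nu\ge0 .\tag{6}$$

**Step 3: conclusion.** By Lemma 2, the right side of (5) is at least $\lambda$ times the integral in (6). This proves (4).

For an exchangeable sample, apply the matrix statement to $A_i=\rho(X_i)$, $i\le N$, and take expectations. Here $t=1$ and $\mathbb E\,\Phi(m)=h(m)$. ∎

### A.3 Proof of Theorem 2

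Choose a random variable $M\in\{1,2,\dots,\infty\}$ such that $\Pr(M>n)$ is the $n$-th slope of $\gamma$. Then

$$\gamma(n)=\sum_{m<n}\ell_m\Pr(M>m)=\mathbb E\log\min(n,M).$$

Let $J=\lfloor\log_2M\rfloor$ and $\pi_j=\Pr(J=j)$. Build $P$ from disjoint blocks. For finite $j$, block $j$ consists of $\lceil2^j\pi_j\rceil$ equal atoms of total mass $\pi_j$. Block $\infty$ is nonatomic and has mass $\pi_\infty$.

Draw $X$ from block $J$, so that $X\sim P$, and put $Z=1/P(\{X\})$. If $J=\infty$, then $Z=M=\infty$. Otherwise

$$M/2\le2^J\le Z\le2^J+1/\pi_J\le M\,(1+2^{-J}/\pi_J).$$

Since $\mathbb E[\mathbf 1_{J<\infty}2^{-J}/\pi_J]\le2$, Jensen's inequality gives

$$-\log2\le\mathbb E\log\min(n,Z)-\gamma(n)\le\log3 .\tag{7}$$

For this kernel, log-Vendi is the plug-in Shannon entropy, so $h(n)=\log n-\mathbb E\log(1+\mathrm{Bin}(n-1,1/Z))$. If $W\sim\mathrm{Bin}(n-1,p)$, then

$$\log\max(1,np)\le\mathbb E\log(1+W)\le\log(1+np)\le\log2+\log\max(1,np).$$

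The first inequality uses Jensen's inequality and $\mathbb E(1+W)^{-1}\le1/(np)$. Thus $h(n)-\mathbb E\log\min(n,Z)\in[-\log2,0]$. Adding (7) finishes the proof. ∎

### A.4 Proof of Theorem 3

The case $N=2$ is immediate, so let $n=N-1\ge2$. Work on the span of the features, with $\rho_i=\rho(x_i)$ and $T=\sum_i\rho_i$. Put

$$H_0=H(T/N),\qquad H_i=H\big((T-\rho_i)/n\big),\qquad s_i=-\operatorname{Tr}\rho_i\log(T/N)\ge0 .$$

The average of the $s_i$ is $H_0$.

By Lemma 1, $d\mu_i=r\,d\nu_{\rho_i}$ is a probability measure on $(0,1]$. Since $f(\rho_i)=0$, identity (2) at $(\alpha,\beta)=(0,1)$ gives

$$s_i=\int\log(Nr)\,d\mu_i\le\log N<n.$$

At $(\alpha,\beta)=(1,-1)$, using $f(T)=N(\log N-H_0)$, it gives

$$H_i=H_0+\frac{H_0}n-\ell_n-\frac1n\Big(s_i+\int\kappa\,d\mu_i\Big),$$

where

$$\kappa(r)=\frac{(1-r)\log(1-r)}r=-1+\sum_{j\ge1}\frac{r^j}{j(j+1)} .$$

The series shows that $\kappa$ is convex in $\log r$. Hence $\int\kappa\,d\mu_i\ge\kappa(e^{s_i}/N)$, and

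$$H_i\le H_0+\frac{H_0}n-\Psi(s_i),\qquad\Psi(s):=\ell_n+\frac{s+\kappa(e^s/N)}n .\tag{8}$$

We have $\Psi(0)=0$. For $0\le s<\log N$ and $r=e^s/N$,

$$n\Psi'(s)=\sum_{j\ge0}\frac{r^j}{j+1}\ge\frac1{1-r/2-r^2/12}.$$

To check the inequality, multiply the series by the denominator. The product has constant term 1 and no linear term. For $j\ge2$, its $j$-th coefficient is $\frac{j-1}{2j(j+1)}-\frac1{12(j-1)}\ge0$.

Applying $e^x\ge ex$ at $x=s$ and $x=2s$ gives

$$\frac r2+\frac{r^2}{12}\ge\frac{e(3N+1)}{6N^2}\,s\ge\frac sn .$$

The last step holds because $e(3-2/N-1/N^2)\ge20e/9>6$ for $N\ge3$. Thus $\Psi'(s)\ge1/(n-s)$, and integration gives $e^{-\Psi(s)}\le1-s/n$. By (8),

$$\frac1N\sum_ie^{H_i}\le e^{H_0}\,e^{H_0/n}\Big(1-\frac{H_0}n\Big)\le e^{H_0}.$$

This is the leave-one-out inequality. Taking expectations gives monotonicity.

For the population bound, assume $H(C)<\infty$ and fix $m$. Iterating the inequality shows that the average Vendi score over $m$-subsets of $X_{1:N}$ is at most $\mathrm{Vendi}(X_{1:N})$. This average is a bounded U-statistic, so it tends almost surely to $\mathbb E\,\mathrm{Vendi}(X_{1:m})$. Nonnegativity of relative entropy and the strong law give

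$$\log\mathrm{Vendi}(X_{1:N})\le-\frac1N\sum_{i=1}^N\operatorname{Tr}\rho(X_i)\log C\;\longrightarrow\;H(C)\quad\text{almost surely}.$$

Hence $\mathbb E\,\mathrm{Vendi}(X_{1:m})\le\mathrm{Vendi}(P)$. ∎

### A.5 Proof of Theorem 4

Let $m_j$ be the multiplicity of $j$ among $J_1,\dots,J_n$, and let $U$ be the number of distinct indices.

**Lower bounds.** Given the indices, the generated covariance is a weighted average of $U$ independent copies of $\rho(X)$. Permuting the weights preserves its law. By concavity, its expected entropy is therefore at most $h(U)$. This gives $\Gamma\ge0$, and for $n\ge2$ Theorem 1 gives

$$\Gamma\ge\mathbb E[h(n)-h(U)]\ge\theta_{n-1}\,\mathbb E\log\frac nU\ge\theta_{n-1}\frac{\mathbb E(n-U)}n .$$

Now $n-U=\sum_j(m_j-1)_+\ge\sum_j\big[\binom{m_j}2-\binom{m_j}3\big]$. For $n\le N/2$, it follows that

$$\mathbb E(n-U)\ge\frac{n(n-1)}{2N}\Big(1-\frac{n-2}{3N}\Big)\ge\frac5{12}\,\frac{n(n-1)}N .$$

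**Replacing one sample at a time.** Condition on the indices. Take fresh samples $X'_1,\dots,X'_n$ from $P$ and define

$$W_i=\sum_{l\le i}\rho(X_{J_l})+\sum_{l>i}\rho(X'_l),\qquad\Delta_i=\mathbb E[f(W_i)-f(W_{i-1})\mid J_{1:n}].$$

Then $\Gamma=\frac1n\mathbb E\sum_i\Delta_i$. Fix $i$ and let $a=a_i=\#\{l<i:J_l=J_i\}$. We can write

$$W_{i-1}=Y+aA+B,\qquad W_i=Y+(a+1)A .$$

Here $A=\phi\phi^\top$ and $B$ are copies of $\rho(X)$, and $Y,A,B$ are independent. Moreover, $Y$ dominates a sum of $U-1$ independent copies of $\rho(X)$.

Operator monotonicity of the logarithm gives $f(Y+aA+B)-f(Y+aA)\ge f(Y+B)-f(Y)$. Since $\mathbb Ef(Y+B)=\mathbb Ef(Y+A)$,

$$\begin{aligned}\Delta_i&\le\mathbb E\big[f(Y+(a+1)A)-f(Y+aA)-f(Y+A)+f(Y)\big]\\&=\mathbb E\int_0^1\!\!\int_0^aq_Y(s+v)\,ds\,dv,\end{aligned}\tag{9}$$

where

$$q_Y(s)=\frac{d^2}{ds^2}f(Y+sA)=\int_0^\infty\big\langle\phi,(Y+sA+u)^{-1}\phi\big\rangle^2\,du .$$

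This function is nonincreasing in both $s$ and $Y$. In particular, $q_Y(s)\le q_0(s)=1/s$.

**Upper bound in (i).** Substituting $1/s$ in (9) gives $\Delta_i\le(a+1)\log(a+1)-a\log a$. These terms telescope over the occurrences of each index, so

$$\Gamma\le\frac1n\,\mathbb E\sum_jm_j\log m_j=\mathbb E\log m_{J_1}=\mathbb E\log\big(1+\mathrm{Bin}(n-1,\tfrac1N)\big).$$

For orthogonal samples, $h(n)=\log n$ and the generated log-Vendi score is $\log n-\frac1n\sum_jm_j\log m_j$, so equality holds. The last bound in (i) follows from $\log(1+b)\le b\log2$ for integers $b\ge0$.

**Upper bound in (ii).** Let $S_m$ now denote a sum of $m$ independent copies of $\rho(X)$, independent of $A$. Put

$$\varepsilon_m=\mathbb E\int_0^1s\,q_{S_m}(s)\,ds .$$

This sequence is nonincreasing, with $\varepsilon_0=1$. For a nonnegative nonincreasing function $q$ and an integer $a\ge0$,

$$\int_0^1\!\!\int_0^aq(s+v)\,ds\,dv\le a\Big[\int_0^1s\,q(s)\,ds+\int_1^2(2-s)\,q(s)\,ds\Big]\le2a\int_0^1s\,q(s)\,ds .$$

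So (9) gives $\Delta_i\le2a_i\varepsilon_{U-1}$.

The sum $\sum_ia_i$ counts pairs of equal indices. Each pair is equal with probability $1/N$. Conditioned on that event, $U$ has the law of $U'$, the number of distinct values among $n-1$ uniform draws. Therefore

$$\Gamma\le\frac{n-1}N\,\mathbb E\,\varepsilon_{U'-1}.\tag{10}$$

To evaluate $\varepsilon_m$ for $m\ge1$, let $F(s)=f(S_m+sA)$ and $g(m)=\log m-h(m)$. Since $1+\log s\le F'(s)\le F'(1)$, integration by parts has no boundary term at zero. By exchangeability, $\mathbb EF'(1)=1+g(m+1)$. Thus

$$\begin{aligned}\varepsilon_m&=\mathbb E[F'(1)-F(1)+F(0)]=1-m\big(g(m+1)-g(m)\big)\\&=1-m\ell_m(1-\theta_m)\le\theta_m+\frac1{2m},\end{aligned}$$

where we used $1-\frac1{2m}\le m\ell_m\le1$.

Finally, $U'-1<\lfloor n/2\rfloor$ requires at least $(n-2)/2$ repeats among the $n-1$ draws. The number of repeats is stochastically dominated by a sum of independent Bernoulli variables with means $j/N$, $1\le j\le n-2$. For $n\le N/2$, this sum has mean at most $(n-2)/4$. Hoeffding's inequality bounds the probability of the event by $e^{-(n-2)/8}\le4/n$. Hence

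$$\mathbb E\,\varepsilon_{U'-1}\le\theta_{\lfloor n/2\rfloor}+\frac1{2\lfloor n/2\rfloor}+\frac4n\le\theta_{\lfloor n/2\rfloor}+\frac6n .$$

Substituting in (10) completes the proof. ∎
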